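\documentclass[12pt,oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\IN}{\mathbb{N}}
\newcommand{\IC}{\mathbb{C}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}

\title[Sharp worst-case bounds for i.i.d.\ points]{Sharp worst-case bounds for $L_2$-approximation from i.i.d.\ points with high probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider $L_2$-approximation in a reproducing kernel Hilbert space with approximation numbers $(a_j)\in\ell_2$, based on $n$ i.i.d.\ points. M.~Ullrich proved that the squared worst-case error is at most of order $\frac1k\sum_{j\ge k}a_j^2$, where $k\asymp n/\ln n$, with high probability. We determine the sharp form of this bound. If $n\ge C_\eps k\ln(2k/\delta)$, then a reweighted least squares algorithm has squared error at most
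\[
(1+\eps)\Big(a_k^2+\frac1n\sum_{j\ge k}a_j^2\Big)
\]
with probability at least $1-\delta$. Thus the tail sum carries no logarithmic factor. For a suitable sampling density, kernel interpolation achieves the smaller bound $(1+\eps)\lambda$, where
\[
\prod_{j\ge k}\big(1-a_j^2/\lambda\big)=e^{-n}.
\]
For every decay of the $a_j$, this is optimal among all sampling distributions and all algorithms, up to the factor $1+\eps$ and a constant factor in the index $k$.
\end{abstract}

\maketitle

Throughout, $(D,\mathcal A,\mu)$ is a measure space and $H$ is a real or complex reproducing kernel Hilbert space on $D$ whose embedding into $L_2=L_2(D,\mathcal A,\mu)$ is injective and Hilbert--Schmidt. The singular values $a_0\ge a_1\ge\dots$ of the embedding are the \emph{approximation numbers} of $H$. We fix an $L_2$-orthonormal system $b_1,b_2,\dots$ such that $(a_jb_{j+1})_{j\ge0}$ is an orthonormal basis of $H$. We put
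\[
T_k:=\sum_{j\ge k}a_j^2
\]
and only consider indices $k\ge1$ with $T_k>0$.

The \emph{worst-case error} of an algorithm $A$ is $e(A):=\sup_{\|f\|_H\le1}\|f-A(f)\|_{L_2}$. Among the algorithms that use the values at given points $x_1,\dots,x_n$, the smallest error is
\[
r_n:=\sup\big\{\|f\|_{L_2}\colon \|f\|_H\le1,\ f(x_1)=\dots=f(x_n)=0\big\}.
\]
It is attained by kernel (minimal norm) interpolation, see \cite[Chapter~4]{NW08}. The infimum of $r_n$ over all point sets is the \emph{sampling number} $e_n$. Our subject is the error for independent and identically distributed points. Building on \cite{KU21,KUV21}, Ullrich proved the following.

\begin{thm}[\cite{U20}]\label{thm:old}
Let $n\ge2$, $c>0$ and $k_n:=2\lfloor n/(2^8(2+c)\ln n)\rfloor>0$. There is a weighted least squares algorithm $A_n$, based on $n$ i.i.d.\ points, such that
\[
e(A_n)^2\le\frac4{k_n}\,T_{k_n/2}
\]
with probability at least $1-8n^{-c}$.
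\end{thm}

For points that may be selected, the logarithm was reduced in \cite{NSU22} and removed in \cite{DKU23}. The constructive version \cite[Corollary~12]{CDKU26} gives
\begin{equation}\label{eq:designed}
e_n^2\lesssim a_k^2+T_k/n\qquad\text{for } n\ge2k,
\end{equation}
and lower bounds of matching order are due to \cite{HKNV22,KV23}. For i.i.d.\ points, Theorem~\ref{thm:old} is to our knowledge still the best general bound up to constants, see \cite[Theorem~5]{SU23} and the survey \cite{KU26}.

The logarithm enters Theorem~\ref{thm:old} in two places: in the index, and in the factor $1/k_n\asymp\ln(n)/n$. The first loss is forced by the coupon collector's problem, see \cite[Section~3.5]{SU23}. We show that the second can be avoided, and we identify the quantity that replaces the bound.

We start with the method. For $0<p<1$, draw $x_1,\dots,x_n$ independently with the $\mu$-density
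\[
\varrho=\varrho_{k,p}:=\frac{1-p}{k}\sum_{j=1}^k|b_j|^2+\frac p{T_k}\sum_{j\ge k}a_j^2|b_{j+1}|^2,
\]
and let
\begin{equation}\label{eq:alg}
A_{n,k}^w(f):=\underset{\varphi\in{\rm span}\{b_1,\dots,b_k\}}{\rm argmin}\ \sum_{i=1}^nw_i\,\frac{|\varphi(x_i)-f(x_i)|^2}{\varrho(x_i)}.
\end{equation}
The algorithm of \cite{KU21,U20} is the case $p=1/2$ and $w_i=1$. Our weights $w_i\in(0,1]$ are given by the explicit recursion \eqref{eq:weights} below, which damps points that cluster. The weight $w_i$ depends on $x_1,\dots,x_i$, but not on $f$.

\begin{thm}\label{thm:ls}
Let $\eps,\delta\in(0,1]$ and $L:=\ln(2k/\delta)$. Each of the following bounds holds with probability at least $1-\delta$, for weights of the form \eqref{eq:weights}.
\begin{itemize}
\item[(a)] If $n\ge32\,kL$ and $p=1/2$, then
\[
e(A^w_{n,k})^2\le7a_k^2+44\,T_k/n.
\]
\item[(b)] If $n\ge(1+\eps)\,kL$ and $p=\eps/4$, then
\[
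e(A^w_{n,k})^2\le1296\,\eps^{-3}\ln(9/\eps)\,\big(a_k^2+T_k/n\big).
\]
\item[(c)] If $n\ge(16/\eps)^6\,kL$ and $p=1-\eps/16$, then
\[
e(A^w_{n,k})^2\le(1+\eps)\big(a_k^2+T_k/n\big).
\]
\end{itemize}
\end{thm}

So i.i.d.\ points satisfy \eqref{eq:designed}, and independence only restricts the range of $k$. Part (a) with $k=4k_n$ and $\delta=n^{-c}$ implies the bound of Theorem~\ref{thm:old}, since $7a_{4k_n}^2\le2T_{k_n/2}/k_n$ and $44/n\le1/k_n$.

The order improves if the $a_j$ decay slowly. Consider the periodic Sobolev spaces of \cite[Theorem~4]{HKNV22}, where $a_j\asymp j^{-1/2}\ln^{-\beta}j$ with $\beta>1/2$, and $\varrho\equiv1$. Theorem~\ref{thm:old} gives the error $n^{-1/2}\ln^{1-\beta}n$. Theorem~\ref{thm:ls} gives $n^{-1/2}\ln^{1/2-\beta}n$, which is the order of $e_n$. Hence uniform random points are order optimal for these spaces with probability $1-n^{-c}$.

To state the sharp bound, let $\lambda_{n,k}$ be the unique solution $\lambda>a_k^2$ of
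\[
N_k(\lambda):=-\sum_{j\ge k}\ln\big(1-a_j^2/\lambda\big)=n.
\]
The function $-\ln(1-t)$ is convex and lies between $t$ and $t/(1-t)$. Therefore
\begin{equation}\label{eq:scale}
N_k(c\lambda)\le N_k(\lambda)/c\qquad\text{for } c\ge1,\ \lambda>a_k^2,
\end{equation}
and $\max\{a_k^2,T_k/n\}\le\lambda_{n,k}\le a_k^2+T_k/n$. For example, if the tail $(a_j)_{j\ge k}$ consists of $M$ numbers equal to $a$, then $\lambda_{n,k}=a^2/(1-e^{-n/M})$. Our main result is the following.

\begin{thm}\label{thm:exact}
For each $\eps\in(0,1]$ there is a constant $C_\eps$ with the following property. For all $H$, all $\delta\in(0,1]$ and all $n,k$ with $n\ge C_\eps k\ln(2k/\delta)$, there is a $\mu$-density such that $n$ i.i.d.\ points with this density satisfy
\[
r_n^2\le(1+\eps)\,\lambda_{n,k}
\]
with probability at least $1-\delta$.
\end{thm}

There is a matching lower bound for every decay.

\begin{thm}\label{thm:lower}
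Let $\alpha_1\ge\alpha_2\ge\dots>0$ be square-summable. There is a space $H$ on $D=\IN$ with $\alpha_{j+1}\le a_j\le\alpha_j$ for all $j\ge1$ such that the following holds for $n$ i.i.d.\ points with an arbitrary distribution. If $k\ge2$ and $\delta:=ke^{-n/(k-1)}$, then
\[
\IP(r_n\ge\alpha_k)\ge\frac\delta{1+\delta}.
\]
If moreover $\eps\in(0,1]$ and $k\le\eps n/8$, then
\[
\IP\big(r_n^2\ge(1-\eps)\lambda_{n,k}\big)\ge\min\Big\{\frac\delta{1+\delta},\ 1-\frac{340}{\eps^4n}\Big\}.
\]
Here $\lambda_{n,k}$ may be formed with $(\alpha_j)$ in place of $(a_j)$.
\end{thm}

In particular, for this space and the best distribution,
\[
(1-\eps)\,\lambda_{n,\lceil2n/\ln n\rceil}\ \le\ r_n^2\ \le\ (1+\eps)\,\lambda_{n,\lfloor c_\eps n/\ln n\rfloor}
\]
with probability tending to one, where $c_\eps>0$ depends only on $\eps$. The first bound in Theorem~\ref{thm:lower} is the familiar coupon collector obstruction. Since $\alpha_{k+1},\alpha_{k+2},\dots$ may be arbitrarily small, it shows that the sample size in Theorem~\ref{thm:ls}(b) has the optimal leading constant.

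For $a_j\asymp j^{-s}$ with $s>1/2$, our bounds have the same order as Theorem~\ref{thm:old}, and by Theorem~\ref{thm:lower} no general bound can do better. We do not determine the best dependence of the constants on $\eps$. Also, the density in Theorem~\ref{thm:exact} is defined by a recursion and not in closed form.

\section*{The Proof of Theorem~\ref{thm:ls}}

The reduction to two random matrices follows \cite{KU21,U20}. The weights are modelled on the upper barrier of Batson, Spielman and Srivastava \cite{BSS12}, with the barrier shifted by the covariance operator as in \cite{CDKU26}. Barriers with random input appear in \cite{SV13,LS18,CMP20,CD24}. The new ingredient is the \emph{matrix-valued} potential $\Phi$ in the proof of Claim~2. It shows that the barrier takes little weight away from any direction of $\IC^k$.

We write $|\cdot|$ for the norms of $\IC^k$ and $\ell_2$, and $\preceq$ for the order of self-adjoint operators. The notation $X\succ0$ means that $X$ is positive with bounded inverse. We use complex scalars; the real case is identical.

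For $x$ with density $\varrho$, let
\[
u:=\varrho(x)^{-1/2}\big(\overline{b_j(x)}\big)_{j\le k},\qquad
v:=\varrho(x)^{-1/2}\big(a_j\overline{b_{j+1}(x)}\big)_{j\ge k},
\]
and let $u_i,v_i$ be the vectors that belong to $x_i$. Then $\IE uu^*=I$, $\IE uv^*=0$, $\IE vv^*\preceq a_k^2I$, and
\[
|u|^2\le\kappa:=k/(1-p),\qquad |v|^2\le\tau:=T_k/p.
\]
Each $f\in H$ has a pointwise convergent expansion $f=\sum_{j\le k}g_jb_j+\sum_{j\ge k}h_ja_jb_{j+1}$ with $|h|\le\|f\|_H$. Hence $f(x_i)/\sqrt{\varrho(x_i)}=u_i^*g+v_i^*h$. Suppose that $\sum_iw_iu_iu_i^*$ is invertible. Then $A^w_{n,k}(f)$ has the coefficients $g+y$, where $y$ minimizes $\sum_iw_i|u_i^*y-v_i^*h|^2$. Thus
\begin{equation}\label{eq:basic}
\|f-A^w_{n,k}(f)\|_{L_2}^2\le a_k^2|h|^2+|y|^2.
\end{equation}
The residual $(v_i^*h-u_i^*y)_i$ is orthogonal to $(u_i^*y)_i$ with respect to the weights. So, for all $\sigma>0$,
\begin{equation}\label{eq:orth}
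\begin{split}
\sum_iw_i|u_i^*y|^2&\le\sum_iw_i|v_i^*h|^2,\\
(1+\sigma)^2\sum_iw_i|u_i^*y|^2&\le\sum_iw_i|u_i^*y+\sigma v_i^*h|^2.
\end{split}
\end{equation}

We define the weights in an abstract setting. Let $(u,z)$ be any bounded random vector in $\IC^k\times\ell_2$ with
\[
|u|^2\le\kappa,\qquad \IE uu^*=I,\qquad \IE\big(|z|^2uu^*\big)\preceq sI.
\]
Let $(u_i,z_i)$, $i\le n$, be independent copies, and put $J:=\IE zz^*$. Given $\gamma,\eta>0$, set $B_0:=I$ and
\begin{equation}\label{eq:weights}
\begin{split}
R_i&:=\big(B_{i-1}+(1+\eta)J\big)^{-1},\\
w_i&:=\big(1+z_i^*R_iz_i+\gamma n\,z_i^*R_iJR_iz_i\big)^{-1},\\
B_i&:=R_i^{-1}-w_iz_iz_i^*.
\end{split}
\end{equation}
The theorem rests on three claims.

\medskip\noindent{\bf Claim 1:} The recursion is well defined, $w_i\in(0,1]$, and
\[
\sum_{i=1}^nw_iz_iz_i^*\preceq I+(1+\eta)nJ.
\]

\noindent{\bf Claim 2:} Let $\theta,L>0$ and $q\ge\kappa L/n$. With probability at least $1-2ke^{-L}$,
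\[
\frac1n\sum_{i=1}^nw_iu_iu_i^*\succeq\beta I,\qquad
\beta:=\frac{1-e^{-\theta}}\theta\Big(1-\Big(1+\frac\gamma\eta\Big)\Big(s+\frac q\gamma\Big)\Big)-\frac q\theta.
\]

\noindent{\bf Claim 3:} Let $(u,v)$ be any bounded random vector in $\IC^k\times\ell_2$ with $|u|^2\le\kappa$, $\IE uu^*=I$, $\IE uv^*=0$ and $\IE(|v|^2uu^*)\preceq\tau I$, where $\tau>0$. Let $0<\sigma\le1/10$, $L\ge1/2$ and $n\ge\sigma^{-5}\kappa L$. For $n$ independent copies there are weights of the form \eqref{eq:weights} such that, with probability at least $1-2ke^{-L}$, for all $g\in\IC^k$ and $h\in\ell_2$,
\begin{align}
\frac{(1+\sigma)^2}n\sum_iw_i|u_i^*g|^2&\ge(1+\sigma-5\sigma^2)|g|^2,\label{eq:A}\\
\frac1n\sum_iw_i|u_i^*g+\sigma v_i^*h|^2&\le(1+2\sigma^2)|g|^2+\frac{\sigma\tau}n|h|^2+2\sigma^2\,\IE|v^*h|^2.\label{eq:B}
\end{align}

We first deduce the theorem, in which $2ke^{-L}=\delta$. For (a) and (b), take $z=\sqrt{s/\tau}\,v$. If $\beta>0$, then Claims~1 and~2, together with \eqref{eq:basic} and the first line of \eqref{eq:orth}, give
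\begin{equation}\label{eq:ab}
e(A^w_{n,k})^2\le a_k^2+\frac1\beta\Big((1+\eta)a_k^2+\frac\tau{sn}\Big).
\end{equation}

In (a) we have $\kappa=2k$ and $\tau=2T_k$. The choice $q=1/16$, $s=1/8$, $\eta=1$ and $\gamma=\theta=1/2$ yields $\beta>0.366$, and (a) follows.

In (b) we have $\tau=4T_k/\eps$ and $\kappa L/n\le(1+\eps/2)^{-1}\le1-\eps/3=:q$. Choose $s=\eps/36$, $\gamma=\eta=36/\eps$ and $\theta=\ln(9/\eps)$. Then $\theta\beta\ge(1-\eps/9)^2-q\ge\eps/9$, and \eqref{eq:ab} gives (b).

For (c), put $\sigma=\eps/16$, so that $\kappa=k/\sigma$ and $\tau=T_k/(1-\sigma)$. Claim~3 and the second line of \eqref{eq:orth} give $(1-7\sigma)|y|^2\le(\tau/n+2\sigma a_k^2)|h|^2$. By \eqref{eq:basic},
\[
e(A^w_{n,k})^2\le\frac{a_k^2+\tau/n}{1-7\sigma}\le\frac{a_k^2+T_k/n}{1-8\sigma}\le(1+\eps)\big(a_k^2+T_k/n\big).
\]

For the claims we need Tropp's supermartingale bound \cite{T11}. We recall its short proof for the form used here. Below, $\IE_{i-1}$ is the conditional expectation given $\mathcal F_{i-1}$.

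\begin{prop}\label{prop:T}
Let $(\mathcal F_i)$ be a filtration. Let $X_i$ and $M_i$, $i\le n$, be bounded random Hermitian $k\times k$ matrices, measurable with respect to $\mathcal F_i$ and $\mathcal F_{i-1}$, respectively. If $\IE_{i-1}e^{X_i}\preceq I+M_i$ for all $i$, then with probability at least $1-ke^{-L}$,
\[
\sum_{i\le t}(X_i-M_i)\preceq LI\qquad\text{for all } t\le n.
\]
\end{prop}

\begin{proof}
By Lieb's theorem \cite{L73}, $A\mapsto\tr\exp(S+\ln A)$ is concave on positive definite matrices for each Hermitian $S$. Moreover, $\ln A\preceq A-I$, and $\tr\exp$ is monotone. By Jensen's inequality, $\tr\exp\sum_{i\le t}(X_i-M_i)$ is therefore a nonnegative supermartingale that starts at $k$. It reaches $e^L$ with probability at most $ke^{-L}$.
\end{proof}

\begin{proof}[\bf Proof of Claim 1]
Assume $B_{i-1}\succ0$, so that $R_i\succ0$. Put
\[
d_i:=z_i^*R_iJR_iz_i,\qquad c_i:=(1+\gamma nd_i)^{-1}.
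\]
Then $1/w_i=1/c_i+z_i^*R_iz_i\ge1$, and the Sherman--Morrison formula gives
\begin{equation}\label{eq:SM}
B_i^{-1}=R_i+c_i\,R_iz_iz_i^*R_i\succ0.
\end{equation}
By induction, $B_n=I+(1+\eta)nJ-\sum_iw_iz_iz_i^*\succ0$.
\end{proof}

\begin{proof}[\bf Proof of Claim 2]
Let $\mathcal F_i$ be generated by the first $i$ copies. Then $R_i$ is $\mathcal F_{i-1}$-measurable. By \eqref{eq:SM} and induction, it is bounded by a deterministic constant. For a fixed bounded operator $X$ on $\ell_2$, define the $k\times k$ matrix
\[
\Phi(X):=\IE\big((z^*Xz)\,uu^*\big).
\]
The map $\Phi$ is linear and order preserving, and $\Phi(I)\preceq sI$. Put
\[
Y_i:=\Phi(R_iz_iz_i^*R_i),\qquad D_i:=\Phi(R_iJR_i).
\]
Since $uu^*\preceq\kappa I$, we have $0\preceq Y_i\preceq\kappa d_iI$. Moreover,
\begin{equation}\label{eq:twice}
\IE_{i-1}Y_i=D_i=\IE_{i-1}(d_iu_iu_i^*).
\end{equation}

If $B\succ0$, $C\succeq0$ and $R=(B+C)^{-1}$, then $B^{-1}-R=RCR+RCB^{-1}CR\succeq RCR$. Hence $R_i\preceq B_{i-1}^{-1}-(1+\eta)R_iJR_i$. With \eqref{eq:SM}, this gives
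\begin{equation}\label{eq:drift}
\Phi(B_i^{-1})\preceq\Phi(B_{i-1}^{-1})-(1+\eta)D_i+c_iY_i.
\end{equation}
The matrix $X_i:=(\gamma n/\kappa)c_iY_i$ has its spectrum in $[0,\gamma nc_id_i]=[0,1-c_i]$. On this interval, $e^x\le1/(1-x)\le1+x/c_i$. Therefore $e^{X_i}\preceq I+(\gamma n/\kappa)Y_i$, and Proposition~\ref{prop:T} applies with $M_i=(\gamma n/\kappa)D_i$. With probability at least $1-ke^{-L}$, we obtain $\sum_{i\le t}(c_iY_i-D_i)\preceq(q/\gamma)I$ for all $t$. Summing \eqref{eq:drift} then yields
\[
\Phi(B_t^{-1})+\eta\sum_{i\le t}D_i\preceq\psi I\quad(0\le t\le n),\qquad\psi:=s+q/\gamma.
\]
In particular, $\Phi(R_i)\preceq\psi I$ for all $i$, and $\sum_{i\le n}D_i\preceq(\psi/\eta)I$.

Now let $W_i:=\IE_{i-1}(w_iu_iu_i^*)$. From $w_i\ge1-z_i^*R_iz_i-\gamma nd_i$ and \eqref{eq:twice}, we get $W_i\succeq I-\Phi(R_i)-\gamma nD_i$. On the event above, this gives
\[
\sum_iW_i\succeq n\big(1-(1+\gamma/\eta)\psi\big)I.
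\]
Finally, $e^{-\theta x}\le1-(1-e^{-\theta})x$ on $[0,1]$. So Proposition~\ref{prop:T} also applies with $X_i=-(\theta/\kappa)w_iu_iu_i^*$ and $M_i=-(1-e^{-\theta})W_i/\kappa$. With probability at least $1-ke^{-L}$,
\[
\theta\sum_iw_iu_iu_i^*\succeq(1-e^{-\theta})\sum_iW_i-\kappa LI.
\]
The last two displays and a union bound prove the claim.
\end{proof}

\begin{proof}[\bf Proof of Claim 3]
Apply the construction to
\[
z:=\Big(\frac u{\sigma\sqrt n},\ \sqrt{\frac\sigma\tau}\,v\Big)\in\IC^k\times\ell_2\cong\ell_2.
\]
Since $\kappa/n\le2\sigma^5$, we may take $s=\sigma+2\sigma^3$. Choose $q=\sigma^5$, $\gamma=\sigma^3$ and $\eta=\theta=\sigma^2$. Then
\[
\beta\ge1-\sigma^2/2-(1+\sigma)(\sigma+\sigma^2+2\sigma^3)-\sigma^3\ge1-\sigma-3\sigma^2.
\]
Hence $(1+\sigma)^2\beta\ge1+\sigma-5\sigma^2$, and Claim~2 gives \eqref{eq:A}.

For \eqref{eq:B}, test Claim~1 with $\xi=(\sigma\sqrt n\,g,\sqrt{\sigma\tau}\,h)$. Here $z_i^*\xi=u_i^*g+\sigma v_i^*h$ and $|\xi|^2=\sigma^2n|g|^2+\sigma\tau|h|^2$. Since $\IE uv^*=0$, we also have $\xi^*J\xi=|g|^2+\sigma^2\IE|v^*h|^2$.
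\end{proof}

\section*{The Proof of Theorem~\ref{thm:exact}}

We split the sample into a bounded number of rounds. In each round we apply Claim~3, in a norm that takes the earlier rounds into account.

Put $\lambda:=(1+\eps)\lambda_{n,k}$ and
\[
U(x):=\big(\overline{b_j(x)}\big)_{j\le k},\qquad
V(x):=\Big(a_j(\lambda-a_j^2)^{-1/2}\,\overline{b_{j+1}(x)}\Big)_{j\ge k}.
\]
Then $\int UU^*d\mu=I$ and $\int UV^*d\mu=0$. By $\lambda\ge(1+\eps)a_k^2$ and \eqref{eq:scale},
\[
\Sigma:=\int VV^*d\mu=\diag\Big(\frac{a_j^2}{\lambda-a_j^2}\Big)\preceq\frac1\eps I,\qquad
\tr\ln(I+\Sigma)=N_k(\lambda)\le\frac n{1+\eps}.
\]
We identify $f\in H$ with the pair $(g,h)\in\IC^k\times\ell_2$ for which $f=U^*g+V^*h$. Then $\lambda\|f\|_H^2-\|f\|_{L_2}^2\ge|h|^2-|g|^2$. So it suffices to show that
\begin{equation}\label{eq:goal}
|g|\le|h|\quad\text{whenever $f$ vanishes at all sampling points.}
\end{equation}

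We use the parameters
\[
\sigma:=\frac{\eps^2}{100},\quad \sigma':=\frac\sigma{1+\sigma},\quad
\Delta:=\frac\sigma{1+\eps/4},\quad m:=\Big\lceil\frac1\Delta\Big\rceil,\quad
\Lambda:=\frac2{\sigma^2},
\]
and $L:=\ln(5mk/\delta)$. Note that $1\le m\sigma\le1+0.26\,\eps$. A further constant $K\ge\sigma^{-5}$, depending only on $\eps$, is fixed in Claim~5.

The rounds are indexed by $t=0,\dots,m-1$. Round $t$ consists of $n_t$ points with density $\varrho_t=\iota_t/n_t$, and all points are independent. Suppose that the rounds before $t$ have been defined. To a point $x$ of round $t'<t$ we attach the vector
\[
\zeta:=\iota_{t'}(x)^{-1/2}\,(U(x),V(x)).
\]
Let $G_t:=\sum\zeta\zeta^*$ be the sum over all these points, with blocks $G_{11},G_{12},G_{21},G_{22}$ with respect to $\IC^k\times\ell_2$. Put
\[
Q_t(g,h):=|h|^2+(g,h)^*G_t(g,h)=|h|^2+\sum_{t'<t}\ \sum_{x\text{ in round }t'}\frac{|f(x)|^2}{\iota_{t'}(x)}.
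\]
Let $P_t:=(I+G_{22})^{-1}$, and let $\widetilde P_t$ be the lower right block of $(I+G_t)^{-1}$. With $F:=-P_tG_{21}$ and $S:=G_{11}-G_{12}P_tG_{21}\succeq0$, completing the square and block inversion give
\begin{equation}\label{eq:schur}
\begin{split}
Q_t(g,h)&=g^*Sg+(h-Fg)^*P_t^{-1}(h-Fg),\\
\widetilde P_t&=P_t+F(I+S)^{-1}F^*.
\end{split}
\end{equation}
In particular, $0\preceq\widetilde P_t-P_t\preceq I$, and this difference has rank at most $k$. Now define
\[
\overline P_t:=(I+t\sigma'\Sigma)^{-1},\qquad
\iota_t:=\sigma\,V^*\big(\overline P_t+\Lambda\,\IE(\widetilde P_t-P_t)\big)V+K_t|U|^2,
\]
where $K_t\in[KL,KL+1]$ is chosen such that $n_t:=\int\iota_t\,d\mu$ is an integer. The function $\iota_t$ is deterministic, since it depends only on the distribution of the earlier rounds. It vanishes only where $U$ and $V$ vanish, and quotients are read as zero there.

Finally, let
\[
M_t:=P_t+\Lambda(\widetilde P_t-P_t),\qquad
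\Phi_t(X):=\sigma\int\frac{V^*XV}{\iota_t}\,UU^*\,d\mu.
\]
For each $t<m$ we prove the following.

\medskip\noindent{\bf Claim 4:} $\IE P_t\preceq\overline P_t$, and hence $\IE\,\Phi_t(M_t)\preceq I$.

\medskip\noindent{\bf Claim 5:} If $K$ is large enough, then $\Phi_t(M_t)\preceq(1+\sigma)I$ with probability at least $1-2ke^{-L}$.

\medskip\noindent{\bf Claim 6:} Condition on the rounds before $t$. Assume that $\Phi_t(M_t)\preceq(1+\sigma)I$ and that $Q_t(g,h)\ge t\Delta|g|^2$ for all $g,h$. Then, with probability at least $1-2ke^{-L}$, we have $Q_{t+1}(g,h)\ge(t+1)\Delta|g|^2$ for all $g,h$.

\medskip
By Claims~5 and~6, with probability at least $1-4mke^{-L}$ we have $Q_m(g,h)\ge|g|^2$ for all $g,h$. This implies \eqref{eq:goal} for the union of the rounds.

Next we count the points. We have
\[
n_t\le\sigma\tr(\Sigma\overline P_t)+\sigma\Lambda k/\eps+(KL+1)k.
\]
For $0\le y\le1/\eps$,
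\[
\frac{\sigma'y}{1+t\sigma'y}\le\Big(1+\frac\sigma\eps\Big)\frac{\sigma'y}{1+(t+1)\sigma'y}
\le\Big(1+\frac\sigma\eps\Big)\ln\frac{1+(t+1)\sigma'y}{1+t\sigma'y}.
\]
We sum this over $t$ and over the eigenvalues $y$ of $\Sigma$. Since $\ln(1+m\sigma'y)\le m\sigma\ln(1+y)$ and $(1+\sigma)(1+\sigma/\eps)m\sigma\le1+\eps/3$, we obtain
\[
n':=\sum_{t<m}n_t\le\frac{1+\eps/3}{1+\eps}\,n+C'_\eps\,k\ln(2k/\delta),
\]
where $C'_\eps$ depends only on $\eps$. As $(1+\eps/4)(1+\eps/3)\le1+2\eps/3$, it follows that $n\ge(1+\eps/4)n'$ if $C_\eps$ is large enough.

The density of the theorem is $\sum_t(n_t/n')\varrho_t$. To generate $n$ i.i.d.\ points with this density, prepare an i.i.d.\ sequence with density $\varrho_t$ for each $t$. For each point, choose independently a label $t$ with probability $n_t/n'$, and take the next unused term of sequence $t$. The number of labels equal to $t$ is binomial with mean at least $(1+\eps/4)n_t$. By Chernoff's bound and $n_t\ge KL$, it is smaller than $n_t$ with probability at most $e^{-\eps^2n_t/50}\le e^{-L}$. If this happens for no $t$, the sample contains all rounds. So \eqref{eq:goal} fails with probability at most $5mke^{-L}=\delta$. This proves Theorem~\ref{thm:exact}, given the claims.

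The proof of Claim~4 uses concavity and monotonicity of a rank-one update, as in the analysis of randomly pivoted Cholesky in \cite{CETW25}. Claim~5 needs the following case of the matrix Efron--Stein inequality.

\begin{prop}[{\cite[Theorem~4.2]{PMT16}}]\label{prop:ES}
Let $Y$ be a bounded Hermitian $k\times k$ matrix that is a function of finitely many independent random variables. Let $Y^{(i)}$ result from replacing the $i$-th variable by an independent copy, and let $\IE'$ be the expectation over the copies. If $\sum_i\IE'(Y-Y^{(i)})^2\preceq\nu I$ almost surely, then
\[
\IE\tr(Y-\IE Y)^{2p}\le k(2p\nu)^p\qquad\text{for all } p\in\IN.
\]
\end{prop}

For $L\ge1$, Markov's inequality with $p=\lceil L\rceil$ then gives $\|Y-\IE Y\|\le4\sqrt{\nu L}$ with probability at least $1-ke^{-L}$.

\begin{proof}[\bf Proof of Claim 4]
We have $P_0=\overline P_0=I$. Each point $x$ of round $t$ updates $P$ by the map
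\[
\Theta_v(X):=(X^{-1}+vv^*)^{-1}=X-\frac{Xvv^*X}{1+v^*Xv},\qquad v:=\frac{V(x)}{\sqrt{\iota_t(x)}}.
\]
This map is concave and order preserving, because
\[
\xi^*\Theta_v(X)\xi=\min_{c\in\IC}\big((\xi-cv)^*X(\xi-cv)+|c|^2\big).
\]
Moreover, $v^*\overline P_tv\le1/\sigma$ and $\IE vv^*=\Sigma/n_t$. Suppose that $P$ is independent of $v$ and that $\IE P\preceq X\preceq\overline P_t$ for a deterministic $X\succ0$. Then
\[
\IE\,\Theta_v(P)\preceq\IE\,\Theta_v(X)\preceq X-\frac{\sigma'}{n_t}X\Sigma X\preceq\Big(X^{-1}+\frac{\sigma'}{n_t}\Sigma\Big)^{-1}.
\]
Applying this $n_t$ times, we see that $\IE P_t\preceq\overline P_t$ implies $\IE P_{t+1}\preceq\overline P_{t+1}$. The second statement follows from $\sigma V^*(\IE M_t)V\le\iota_t$.
\end{proof}

\begin{proof}[\bf Proof of Claim 5]
In this proof, $C$ denotes constants that depend on $\eps$ but not on $K$. Since $\overline P_t\succeq(\eps/3)I$, we have $|V|^2\le3\iota_t/(\eps\sigma)$ in every round. Also, $|U|^2\le\iota_t/(KL)$. Hence $\Phi_t(I)\preceq(3/\eps)I$ and
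\begin{equation}\label{eq:rankone}
0\preceq\Phi_t(\xi\xi^*)\preceq\frac{\sigma\,\xi^*\Sigma\xi}{KL}\,I\preceq\frac1{KL}\,I\qquad\text{for }|\xi|\le1.
\end{equation}
The vectors $\zeta_i$ of the earlier rounds satisfy $|\zeta_i|^2\le C$ and $\sum_i\|\IE\zeta_i\zeta_i^*\|\le m/\eps$.

Let $\mathcal R:=(I+G_t)^{-1}$. Let $\mathcal R_i$ be the same operator with $\zeta_i$ omitted, and $\mathcal R_i'$ the same operator with $\zeta_i$ replaced by an independent copy $\zeta_i'$. Both $E_i:=\mathcal R_i-\mathcal R$ and $E_i':=\mathcal R_i-\mathcal R_i'$ are positive, with rank and norm at most one. By the Sherman--Morrison formula,
\[
E_i=(1+\zeta_i^*\mathcal R_i\zeta_i)\,\mathcal R\zeta_i\zeta_i^*\mathcal R,\qquad
E_i'\preceq\mathcal R_i\zeta_i'(\zeta_i')^*\mathcal R_i.
\]
Therefore $\sum_iE_i\preceq C\,\mathcal RG_t\mathcal R\preceq CI$ and $\sum_i\IE'E_i'\preceq(m/\eps)I$.

Let $\Psi(E)$ denote $\Phi_t$ applied to the lower right block of $E$, and put $Y:=\Psi(\mathcal R)=\Phi_t(\widetilde P_t)$. Then $Y-Y^{(i)}=\Psi(E_i')-\Psi(E_i)$. By \eqref{eq:rankone},
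\begin{align*}
\sum_i\IE'(Y-Y^{(i)})^2&\preceq2\sum_i\IE'\big(\Psi(E_i)^2+\Psi(E_i')^2\big)\\
&\preceq\frac2{KL}\,\Psi\Big(\sum_i(E_i+\IE'E_i')\Big)\preceq\frac C{KL}\,I.
\end{align*}
By Proposition~\ref{prop:ES}, the matrix $\Phi_t(\widetilde P_t)$ is within $4\sqrt{C/K}$ of its mean with probability at least $1-ke^{-L}$. The same argument, with the $\IC^k$-component of each $\zeta_i$ set to zero, applies to $\Phi_t(P_t)$. Together with Claim~4, this gives $\Phi_t(M_t)\preceq(1+8\Lambda\sqrt{C/K})I$. We choose $K$ such that $8\Lambda\sqrt{C/K}\le\sigma$.
\end{proof}

\begin{proof}[\bf Proof of Claim 6]
By \eqref{eq:schur}, the assumption on $Q_t$ means $S\succeq t\Delta I$. Also by \eqref{eq:schur}, we have $M_t=WW^*\succ0$ for the block row
\[
W:=\big(P_t^{1/2},\ \Lambda^{1/2}F(I+S)^{-1/2}\big).
\]
For any $g,h$, the vector $\xi:=(P_t^{-1/2}(h-Fg),\,\Lambda^{-1/2}(I+S)^{1/2}g)$ satisfies $W\xi=h$. Since $W^*(WW^*)^{-1}W\preceq I$ and $t\Delta\le1$, we get
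\begin{equation}\label{eq:Minv}
\begin{split}
h^*M_t^{-1}h\le|\xi|^2&=Q_t(g,h)-(1-1/\Lambda)\,g^*Sg+|g|^2/\Lambda\\
&\le Q_t(g,h)-(t\Delta-\sigma^2)|g|^2.
\end{split}
\end{equation}

Now apply Claim~3 to the $n_t$ points of round $t$, with
\[
u=\frac U{\sqrt{\varrho_t}},\qquad v=\frac{M_t^{1/2}V}{\sqrt{\varrho_t}},\qquad
\kappa=\frac{n_t}{KL},\qquad\tau=\frac{(1+\sigma)n_t}\sigma.
\]
Its hypotheses hold because $K\ge\sigma^{-5}$ and $\IE(|v|^2uu^*)=(n_t/\sigma)\Phi_t(M_t)$. We use \eqref{eq:B} with $-M_t^{-1/2}h$ in place of $h$. The squares on its left-hand side become
\[
\Big|(1+\sigma)u_i^*g-\sigma\frac{f(x_i)}{\sqrt{\varrho_t(x_i)}}\Big|^2
\ge(1-\sigma^2)(1+\sigma)^2|u_i^*g|^2-\frac{|f(x_i)|^2}{\varrho_t(x_i)}.
\]
With \eqref{eq:A}, $w_i\le1$ and $\Sigma\preceq I/\eps$, we obtain
\[
(\sigma-9\sigma^2)|g|^2\le(1+\sigma)\,h^*M_t^{-1}h+\frac{2\sigma^2}\eps|h|^2+\big(Q_{t+1}-Q_t\big)(g,h).
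\]
All three terms on the right are nonnegative. Divide by $1+\sigma$, insert \eqref{eq:Minv}, and use $|h|^2\le Q_{t+1}(g,h)$. This gives
\[
(t\Delta+\sigma-11\sigma^2)|g|^2\le(1+2\sigma^2/\eps)\,Q_{t+1}(g,h).
\]
Since $t\Delta+\sigma\le2$, it follows that $Q_{t+1}(g,h)\ge(t\Delta+\sigma-15\sigma^2/\eps)|g|^2$. Finally, $\sigma-15\sigma^2/\eps=\sigma(1-0.15\,\eps)\ge\Delta$.
\end{proof}

\section*{The Proof of Theorem~\ref{thm:lower}}

Let $D=\IN$ and $\mu(\{j\})=\alpha_j^2$. Let $H$ consist of the functions $f=c+h$ with a constant $c$ and $h\in\ell_2$, and put $\|f\|_H^2:=|c|^2+|h|^2$. On the subspace $\ell_2$, which has codimension one, the embedding has the singular values $\alpha_1,\alpha_2,\dots$. By interlacing, $\alpha_{j+1}\le a_j\le\alpha_j$ for $j\ge1$. We form $N_k$ and $\lambda_{n,k}$ with $(\alpha_j)$, which can only increase them. Let $\nu_j$ be the probability of the point $j$.

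If some $j\le k$ is not sampled, its indicator function shows that $r_n\ge\alpha_k$. Let $Y$ be the number of such $j$. By convexity, $\IE Y\ge k(1-1/k)^n\ge\delta$. From $1-\nu_i-\nu_j\le(1-\nu_i)(1-\nu_j)$ we get $\IE Y^2\le\IE Y+(\IE Y)^2$. Hence
\[
\IP(Y>0)\ge\frac{(\IE Y)^2}{\IE Y^2}\ge\frac\delta{1+\delta},
\]
which is the first statement.

For the second, put $\lambda:=(1-\eps/2)\lambda_{n,k}$ and $t_j:=\alpha_j^2/\lambda$. If $t_k\ge1-\eps/2$, then $\alpha_k^2\ge(1-\eps)\lambda_{n,k}$, and the first statement applies. So assume that $t_j<1-\eps/2$ for all $j\ge k$. Then \eqref{eq:scale} gives $N_k(\lambda)\ge(1+\eps/2)n$.

Extend the sample to an infinite i.i.d.\ sequence. Let $\mathcal X$ be the set of its first $\pi$ terms, where $\pi$ is an independent Poisson variable with mean $n_*:=(1+\eps/4)n$. By Chebyshev's inequality, $\IP(\pi<n)\le20/(\eps^2n)$. Define $f(j):=0$ if $j<k$ or $j\in\mathcal X$, and $f(j):=1/(1-t_j)$ otherwise. Then $f-1\in\ell_2$, and a direct computation gives
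\[
\|f\|_H^2-\frac1\lambda\|f\|_{L_2}^2=k+Z,\qquad
Z:=\sum_{j\ge k}\frac{\mathbf 1_{\mathcal X}(j)-t_j}{1-t_j}.
\]
The terms of $Z$ are independent, so ${\rm Var}\,Z\le4n_*/\eps^2$. Using $1-e^{-y}\le y$, we find
\[
\IE Z=\sum_{j\ge k}\Big(1-\frac{e^{-n_*\nu_j}}{1-t_j}\Big)
\le\sum_{j\ge k}\big(n_*\nu_j+\ln(1-t_j)\big)\le n_*-N_k(\lambda)\le-\frac{\eps n}4.
\]
Since $k\le\eps n/8$, Chebyshev's inequality yields $\IP(k+Z\ge0)\le320/(\eps^4n)$. If $\pi\ge n$ and $k+Z<0$, then $f$ vanishes at $x_1,\dots,x_n$ and shows that $r_n^2>\lambda\ge(1-\eps)\lambda_{n,k}$. \qed

\subsection*{A remark on the weights}
Theorem~\ref{thm:ls} is false for $w_i=1$. Let $D=\{1,\dots,k\}\times\{1,\dots,M\}$ carry the uniform distribution, where $M=\lceil C\ln k\rceil$ with a fixed large $C$, and let $n=kM$. Let the functions that are constant on each of the $k$ rows have singular value $1$, and let their orthogonal complement have singular value $a<1$. Then $\varrho\equiv1$ and $a_k^2+T_k/n\le2a^2$. With $w_i=1$, the algorithm \eqref{eq:alg} averages the samples in each row.

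With probability tending to one, every row receives between $1$ and $2M$ samples, and some point is drawn at least $\ell:=\ln n/(2\ln\ln n)$ times, see \cite{RS98}. Let $f$ be the indicator of this point minus $1/M$ times the indicator of its row. Then $\|f\|_H^2\le1/(a^2n)$. The output of the algorithm is orthogonal to $f$ and is at least $(\ell/2-1)/M$ on that row. So the squared worst-case error is at least $a^2(\ell/2-1)^2/M\asymp a^2\ln n/(\ln\ln n)^2$.

\end{document}
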